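# The Minimum Increment of Information Given the Deficiency: A 3/2 Law for Chains of Experiments

Claude

*Autonomous unpublished manuscript*

**Abstract**—Let $\mathbb E_1$ be more informative than $\mathbb E_0$, where both experiments have $k$ parameter values, and let $\delta$ be Le Cam's deficiency of $\mathbb E_0$ with respect to $\mathbb E_1$. Pinsker's inequality bounds the increment of information from below by a multiple of $\delta^2$, and no $f$-divergence admits a smaller exponent. We construct a monotone functional whose increment is at least $\delta^{3/2}/(3k)$, and show that $3/2$ is the best exponent for every $k\ge2$. Consequently, the deficiencies of successive observations, however dependent, satisfy $\sum\delta_i^{3/2}\le 9k\log k$. For fixed $k$ and small $\varepsilon$, the longest increasing chain of experiments with deficiencies at least $\varepsilon$ has length of order $\varepsilon^{-3/2}$. For experiments carrying at most one bit of information we find this length up to absolute constants: it is $k\varepsilon^{-3/2}$, and it is $\min\{\varepsilon^{-2},\sqrt k\,\varepsilon^{-3/2}\}$ if the prior is fixed to be uniform. For dichotomies we obtain the best constant. Up to logarithmic factors, the law extends to nontrivial exponential families with compact parameter sets inside the natural domain.

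Keywords: comparison of experiments, deficiency, $f$-divergence, additional observations, convex order, optimal transport.

2020 Mathematics Subject Classification: 62B15, 62B10, 94A17, 60G42.

## 1. INTRODUCTION AND MAIN RESULTS

Let $\mathbb E=(\Omega,\mathscr F,(\mathsf P_\theta)_{\theta\in\Theta})$ be a statistical experiment. A decision problem consists of a finitely supported prior $\pi$, a finite set of actions, and a payoff $u(\theta,a)\in[0,1]$. Denote by $V(\mathbb E;\pi,u)$ its Bayes payoff. For two experiments with the same parameter set put
$$\delta_\pi(\mathbb E_0,\mathbb E_1):=\sup_u\big(V(\mathbb E_1;\pi,u)-V(\mathbb E_0;\pi,u)\big),\qquad \delta(\mathbb E_0,\mathbb E_1):=\sup_\pi\delta_\pi(\mathbb E_0,\mathbb E_1).$$
The number $\delta$ is the *deficiency* of Le Cam [9]; many authors use $2\delta$ instead. By the randomization criterion [9, 17], it is the smallest worst-case error, in half the total variation norm $\|\cdot\|$, with which $\mathbb E_1$ can be simulated from $\mathbb E_0$. We write $\mathbb E_1\succeq\mathbb E_0$ if $\delta(\mathbb E_1,\mathbb E_0)=0$. For finite $\Theta$ this means that, up to equivalence, $\mathbb E_0$ is the restriction of $\mathbb E_1$ to a sub-$\sigma$-field [4, 17].

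Suppose that $\mathbb E_1\succeq\mathbb E_0$. The information gained in passing from $\mathbb E_0$ to $\mathbb E_1$ can be measured by the deficiency, or by the increment
$$\Delta H:=H(\mathbb E_1)-H(\mathbb E_0)$$
of a functional $H$ that is monotone with respect to $\succeq$. The deficiency accounts for all decision problems at once. Increments have the advantage that they add up over successive observations. Gushchin [8] compared the two approaches for dichotomies and for one testing problem: he found the exact minimum of the increment of an $f$-divergence given the total variation distances in $\mathbb E_0$ and $\mathbb E_1$. For smooth $f$ this minimum is of second order in the increment of the distance. See Liese [11] for further relations between $f$-divergences and deficiency.

We leave the functional free and ask for the smallest exponent $p$ such that some real-valued monotone $H$ satisfies
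$$\Delta H\ge c\,\delta(\mathbb E_0,\mathbb E_1)^p\qquad\text{whenever }\mathbb E_1\succeq\mathbb E_0,\tag{1.1}$$
with a constant $c>0$. This is closely tied to Le Cam's question [10] on the information contained in additional observations. Indeed, (1.1) limits the number of times that a new observation can be worth $\varepsilon$ in some decision problem, where the problem may change from one observation to the next.

For independent identically distributed observations under dimensionality conditions, the deficiency of $n$ observations with respect to $n+1$ is $O(1/n)$, see Mammen [12] and, for high-dimensional models, [3]. For arbitrary observations and finite $\Theta$, Pinsker's inequality gives (1.1) with $p=2$, hence an average deficiency $O(n^{-1/2})$. We know of no better general bound in the literature. The order $n^{-1/2}$ is exact for the average displacement of the posterior distribution, see Mertens and Zamir [13] and Neyman [15]. Also, $f$-divergences do not allow $p<2$, see Remark 1.1. Nevertheless, the answer is $p=3/2$ for every finite $\Theta$ with at least two points.

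Unless stated otherwise, $\Theta=\{1,\dots,k\}$ with $k\ge2$. Put $\mathsf P_\pi=\sum_\theta\pi_\theta\mathsf P_\theta$, and write $\bar{\mathsf P}$ and $\bar\delta$ for $\mathsf P_\pi$ and $\delta_\pi$ when $\pi$ is uniform. Let $\mu_{\mathbb E}$ be the law under $\bar{\mathsf P}$ of the vector $X=(d\mathsf P_\theta/d\bar{\mathsf P})_{\theta\in\Theta}$. It has mean $(1,\dots,1)$ and is carried by
$$S:=\Big\{x\in\mathbb R_+^k:\ \sum\nolimits_\theta x_\theta=k\Big\}.$$

We use two functionals. The first is Shannon's information
$$I_\pi(\mathbb E):=\sum\nolimits_\theta\pi_\theta\,\mathsf D(\mathsf P_\theta,\mathsf P_\pi)\in[0,\log k],$$
where $\mathsf D$ is the Kullback–Leibler divergence. The subscript is omitted for the uniform prior.

To define the second, let $Z=(Z_1,\dots,Z_k)$ have independent coordinates with density $\frac12e^{-|z|}$. For a law $\mu$ on $S$ put
$$\Gamma(\mu):=\sup\mathsf E\langle X,Z\rangle,\qquad G(\mathbb E):=\Gamma(\mu_{\mathbb E})/k,$$
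where the supremum is over all couplings of $Z$ with $X\sim\mu$. Thus $\Gamma$ is a maximal correlation functional, cf. [7]. Statistically, $G$ is the value of the following problem with the uniform prior. One assigns scores to the hypotheses and receives the score of the true one, while the unconditional law of the vector of scores is prescribed.

**Proposition 1.1.** *The functional $G$ is monotone with respect to $\succeq$, and $0\le G\le2I+\log2$.*

Our main result is the following inequality.

**Theorem 1.1.** *Let $|\Theta|=k$ and $\mathbb E_1\succeq\mathbb E_0$. For every prior $\pi$,*
$$\delta_\pi(\mathbb E_0,\mathbb E_1)^3\le27k\,\Delta G\,\Delta I_\pi.\tag{1.2}$$
*Moreover,*
$$\delta(\mathbb E_0,\mathbb E_1)^3\le27k^2\,\Delta G\,\Delta I.\tag{1.3}$$
*In particular, $H=G+I$ satisfies (1.1) with $p=3/2$ and $c=1/(3k)$.*

A *chain* in $\mathbb E$ is a finite or infinite sequence $\mathbb E_0,\mathbb E_1,\dots$ of restrictions of $\mathbb E$ to increasing $\sigma$-fields. Here $\mathbb E$ may first be enlarged by an independent uniform random variable, so that indirect observations are included. We write $\delta_i:=\delta(\mathbb E_{i-1},\mathbb E_i)$. The *length* of a chain is its number of steps.

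**Corollary 1.1.** *Let $|\Theta|=k$ and $J:=\max\{I(\mathbb E),\log2\}$, so that $J\le\log k$. For every chain in $\mathbb E$,*
$$\sum_i\delta_i^{3/2}\le9kJ,\qquad\sum_i\bar\delta(\mathbb E_{i-1},\mathbb E_i)^{3/2}\le9\sqrt k\,J.\tag{1.4}$$
*For every fixed prior $\pi$, we have $\sum_i\delta_\pi(\mathbb E_{i-1},\mathbb E_i)^{3/2}\le9\sqrt k\log k$.*

Conversely, every nontrivial experiment has chains whose deficiencies dominate any given sequence with small $\ell^{3/2}$-norm.

**Theorem 1.2.** *Let $\Theta$ be arbitrary, and let $\|\mathsf P_\theta-\mathsf P_{\theta'}\|=2v>0$ for some $\theta,\theta'$. If positive numbers $\varepsilon_i$ satisfy $\sum_i\varepsilon_i^{3/2}\le(v/128)^{3/2}$, then there is a chain in $\mathbb E$ with $\delta_i\ge\varepsilon_i$ for all $i$.*

Summing (1.1) along such chains shows that no real-valued functional satisfies it with $p<3/2$.

Let $N(\mathbb E,\varepsilon)$ be the supremum of the lengths of chains in $\mathbb E$ with all $\delta_i\ge\varepsilon$. Let $N_k(\varepsilon)$ be its supremum over experiments with $k$ parameter values. Define $N_k^*(\varepsilon)$ in the same way under the restriction $I(\mathbb E)\le\log2$, and define $\bar N_k^*(\varepsilon)$ under this restriction with $\bar\delta$ in place of $\delta$. The symbol $\asymp$ stands for two-sided bounds with absolute constants.

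**Theorem 1.3.** *There is an absolute constant $\varepsilon_0>0$ such that, for all $k\ge2$ and $0<\varepsilon\le\varepsilon_0$,*
$$N_k^*(\varepsilon)\asymp k\,\varepsilon^{-3/2},\qquad N_k^*(\varepsilon)\le N_k(\varepsilon)\le9k\log k\cdot\varepsilon^{-3/2},\tag{1.5}$$
$$\bar N_k^*(\varepsilon)\asymp\min\big\{\varepsilon^{-2},\ \sqrt k\,\varepsilon^{-3/2}\big\}.\tag{1.6}$$

Thus, in the setting of (1.6), Pinsker's inequality gives the right order precisely when $k$ is at least of order $1/\varepsilon$. We do not know whether the factor $\log k$ in (1.5) can be removed.

For a dichotomy $(\mathsf P,\mathsf Q)$ there is an exact inequality. Write $d\mathsf P/d\bar{\mathsf P}=1-W$ and $d\mathsf Q/d\bar{\mathsf P}=1+W$. Let $W'$ be an independent copy of $W$ under $\bar{\mathsf P}$, and put
$$A(\mathbb E):=\mathsf EW^2,\qquad B(\mathbb E):=\mathsf E|W-W'|.$$
Here $A$ is the $f$-divergence with $f(x)=(x-1)^2/(2x+2)$, and $B$ is the area of the set of pairs $(\int\varphi\,d\mathsf P,\int\varphi\,d\mathsf Q)$ over all tests $\varphi$.

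**Theorem 1.4.** *For dichotomies $\mathbb E_1\succeq\mathbb E_0$,*
$$\big(2\delta(\mathbb E_0,\mathbb E_1)\big)^3\le\Delta A\,\Delta B.\tag{1.7}$$
*Every chain of dichotomies satisfies $\sum_i(2\delta_i)^{3/2}\le1$. Equality is attained in both inequalities.*

The case of equality that we exhibit in (1.7) is the symmetric member of Gushchin's four-point family [8, Remark 1.1].

**Remark 1.1.** An $f$-divergence equals $\mathsf E\phi(W)$, where $\phi$ is convex and finite on $(-1,1)$. Choose $s\in(-1,1)$ at which $\phi$ has a second-order Taylor expansion. Let $W_0=\pm s$ with equal probabilities, and obtain $W_1$ by splitting the atom at $s$ equally between $s-h$ and $s+h$. The divergence increases by $O(h^2)$, whereas $\delta\ge h/4$ by (2.6) below. Hence no $f$-divergence satisfies (1.1) with $p<2$.

**Remark 1.2.** In one dimension, the idea of using the second moment together with the mean difference is due to Paterson, Peres, Thorup, Winkler, and Zwick [16, Lemmas 5.2 and 5.10]. In their solution of the maximum overhang problem they showed in this way that spreading a mass to distance $d$ by moves on unit intervals takes at least of order $d^3$ moves. Theorem 1.4 is a sharp form of that mechanism for arbitrary pairs in the convex order. Its proof relies on the geometry of the line. For general $k$ we use instead a transport potential [2, 5] and a contact set argument modelled on the Aleksandrov–Bakelman–Pucci method [6]. The random polyhedral function used for (1.6) is in the spirit of Nazarov [14].

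The law persists for infinite parameter sets of small linear dimension. Let $d(\eta)$ be the least dimension of a linear space of finite signed measures that lies within distance $\eta$ of every $\mathsf P_\theta$.

**Corollary 1.2.** *Let $\Theta$ be arbitrary, $0<\varepsilon\le1$, and $d=d(\varepsilon/4)<\infty$. Then*
$$N(\mathbb E,\varepsilon)\le288\,d^2\log(2d)\,\varepsilon^{-3/2}.$$
*In particular, let $\mathbb E$ be an exponential family whose natural parameter ranges over a compact subset of the interior of the natural domain in $\mathbb R^q$, and whose measures are not all equal. Then there are $c,C>0$, depending on $\mathbb E$, such that for small $\varepsilon$*
$$c\,\varepsilon^{-3/2}\le N(\mathbb E,\varepsilon)\le C\,\varepsilon^{-3/2}\log^{2q+1}(1/\varepsilon).$$

**Example 1.1.** Let $\mathbb E_i$ consist of the first $i$ terms of a sequence of observations with $k$ possible joint laws. By (1.4) and Jensen's inequality,
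$$\frac1n\sum_{i=1}^n\delta_i\le\Big(\frac{9k\log k}{n}\Big)^{2/3}.$$
By Theorem 1.2 the order $n^{-2/3}$ cannot be improved. Similarly, from any collection of observations one can greedily select at most $9k\log k\cdot\varepsilon^{-3/2}$, after which no single further observation is worth $\varepsilon$ in any decision problem.

**Example 1.2.** Two agents with private information and a common prior on $k$ states announce their posteriors in turn. Each announcement is also the posterior given the transcript so far. By Corollary 1.1, apart from at most $9\sqrt k\log k\cdot\varepsilon^{-3/2}$ rounds, acting on the preceding announcement instead of the current one costs less than $\varepsilon$ in expectation, in every decision problem. For numerical agreement of the announcements, Aaronson's bound [1] has the exponent $2$.

## 2. PROOFS

If $\mathbb E_0$ and $\mathbb E_1$ are restrictions to $\mathscr F_0\subseteq\mathscr F_1$, their density vectors satisfy $X_0=\mathsf E(X_1\mid\mathscr F_0)$. Expectations without a subscript are taken under $\bar{\mathsf P}$ or under the coupling being considered. For a decision problem $(\pi,u)$ we have $V(\mathbb E_i;\pi,u)=\mathsf Ef(X_i)$, where
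$$f(x):=\max_a\sum\nolimits_\theta\pi_\theta u(\theta,a)x_\theta.\tag{2.1}$$
The function $f$ is convex and satisfies $0\le f(x)\le\langle\pi,x\rangle$ on $S$. At each $x$ it has a subgradient $g(x)$ with $\sum_\theta|g_\theta(x)|\le1$.

*Proof of Proposition 1.1.* Let $(X_0,X_1)$ be any martingale in $S$. Given a coupling of $X_0$ and $Z$, draw $X_1$ from its conditional law given $X_0$, conditionally independently of $Z$. Then $\mathsf E\langle X_1,Z\rangle=\mathsf E\langle X_0,Z\rangle$. So $\Gamma$ increases along martingales, and $G$ is monotone.

The independent coupling gives $G\ge0$. For any coupling, the variational inequality for entropy gives
$$\tfrac12\mathsf EX_\theta Z_\theta\le\mathsf EX_\theta\log X_\theta+\log\mathsf Ee^{Z_\theta/2}=\mathsf D(\mathsf P_\theta,\bar{\mathsf P})+\log\tfrac43.$$
Average over $\theta$ and note that $2\log\frac43<\log2$. □

Let $\nu$ be a law with finite support $\mathscr X\subset S$ and mean $(1,\dots,1)$. For $\psi\colon\mathscr X\to\mathbb R$ put
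$$\psi^*(z):=\max_{x\in\mathscr X}\big(\langle z,x\rangle-\psi(x)\big).$$
Outside finitely many hyperplanes the maximizer $x_\psi(z)$ is unique and equals $\nabla\psi^*(z)$. The next lemma is a standard fact of optimal transport [2, 5].

**Lemma 2.1.** *There is $\psi$ such that $x_\psi(Z)$ has the law $\nu$. For every law $\mu$ on $\mathscr X$, this $\psi$ satisfies*
$$\Gamma(\nu)-\Gamma(\mu)\ge\int\psi\,d(\nu-\mu).$$

*Proof.* The function $\psi\mapsto\int\psi\,d\nu+\mathsf E\psi^*(Z)$ is convex and does not change when a constant is added to $\psi$. If $\min\psi=0$, then $\mathsf E\psi^*(Z)\ge0$, so the function is at least $\min_x\nu\{x\}\cdot\max\psi$. Hence it attains its minimum. At a minimum, its partial derivatives $\nu\{x\}-\Pr(x_\psi(Z)=x)$ vanish.

We have $\langle z,x\rangle\le\psi(x)+\psi^*(z)$, with equality at $x=x_\psi(z)$. Therefore $\Gamma(\mu)\le\int\psi\,d\mu+\mathsf E\psi^*(Z)$, with equality for $\mu=\nu$. □

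We say that $\chi\colon\mathscr X\to\mathbb R$ is *supported at* $x$ if there is $z\in\mathbb R^k$ such that
$$\chi(y)\ge\chi(x)+\langle z,y-x\rangle\qquad\text{for all }y\in\mathscr X.$$
The potential $\psi$ is supported at every point of $\mathscr X$, because $x_\psi(Z)$ takes every value in $\mathscr X$. The following lemma is the key step. It says that, at most points, this single potential is more convex than a small multiple of the value function of any given decision problem.

**Lemma 2.2.** *Let $\psi$ be as in Lemma 2.1, $f$ as in (2.1), and $t>0$. Let $\mathscr C$ be the set of points at which $\chi:=\psi-tf$ is supported. Then*
$$\int_{\mathscr X\setminus\mathscr C}\langle\pi,x\rangle\,\nu(dx)\le2t.$$

*Proof.* Put $X':=x_\chi(Z)$. This vector takes values in $\mathscr C$. Suppose that $x$ is the unique maximizer in the definition of $\chi^*(z)$. Then, for $y\ne x$,
$$\langle z+tg(x),y-x\rangle-\psi(y)+\psi(x)\le\langle z,y-x\rangle-\chi(y)+\chi(x)<0.$$
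Thus the translation by $tg(x)$ maps the cell $\{x_\chi=x\}$ into the cell $\{x_\psi=x\}$. Under this translation the density of $Z$ is multiplied by at least $e^{-t}$. Hence
$$\nu\{x\}\ge e^{-t}\Pr(X'=x),\qquad x\in\mathscr X.\tag{2.2}$$

It remains to estimate $m:=\mathsf E\langle\pi,X'\rangle$. The function $h:=\chi^*-\psi^*$ is Lipschitz, with gradient $x_\chi-x_\psi$ almost everywhere. Since $f\ge0$, we have almost everywhere
$$0\le h(z)\le tf(x_\chi(z))\le t\langle\pi,x_\chi(z)\rangle.$$
Integration by parts against the density $\frac12e^{-|z_\theta|}$ gives
$$\mathsf EX'_\theta-1=\mathsf E\,\partial_\theta h(Z)=\mathsf E\big[h(Z)\operatorname{sign}Z_\theta\big]\ge-\mathsf Eh(Z)\ge-tm.$$
Averaging with the weights $\pi_\theta$, we obtain $m\ge1/(1+t)$. Now (2.2) yields
$$\int_{\mathscr C}\langle\pi,x\rangle\,\nu(dx)\ge\frac{e^{-t}}{1+t}\ge e^{-2t}\ge1-2t.$$
The integral over all of $\mathscr X$ equals $1$, and the claim follows. □

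**Lemma 2.3.** *For $f$ as in (2.1) and every $D\in\mathscr F_0$,*
$$\mathsf E\big[(f(X_1)-f(X_0))\mathbf 1_D\big]\le\big(\tfrac12\mathsf P_\pi(D)\,\Delta I_\pi\big)^{1/2}.$$

*Proof.* Let $\rho_i$ be the posterior given $\mathscr F_i$ under the prior $\pi$, and let $U(\rho):=\max_a\sum_\theta\rho_\theta u(\theta,a)$. Then $f(X_i)=\langle\pi,X_i\rangle U(\rho_i)$, and $\langle\pi,X_i\rangle$ is the density of $\mathsf P_\pi$ on $\mathscr F_i$. So the left-hand side equals
$$\int_D\big(U(\rho_1)-U(\rho_0)\big)\,d\mathsf P_\pi\le\int_D\tfrac12\|\rho_1-\rho_0\|\,d\mathsf P_\pi.$$
Apply the Cauchy–Schwarz inequality, Pinsker's inequality $\frac14\|\rho_1-\rho_0\|^2\le\frac12\mathsf D(\rho_1,\rho_0)$, and the chain rule $\int\mathsf D(\rho_1,\rho_0)\,d\mathsf P_\pi=\Delta I_\pi$. □

*Proof of Theorem 1.1.* Fix $(\pi,u)$, and assume first that $\mathscr F_0\subseteq\mathscr F_1$ are finite. Let $\mu_i$ be the law of $X_i$. Apply Lemmas 2.1 and 2.2 to $\nu:=(\mu_0+\mu_1)/2$.

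The laws $\nu$ and $\mu_1$ have a martingale coupling, so $\Gamma(\nu)\le\Gamma(\mu_1)$. Lemma 2.1 with $\mu=\mu_0$ therefore gives
$$\mathsf E\big[\psi(X_1)-\psi(X_0)\big]=2\int\psi\,d(\nu-\mu_0)\le2k\,\Delta G.\tag{2.3}$$

Since $\psi$ is supported everywhere, $\mathsf E(\psi(X_1)\mid\mathscr F_0)\ge\psi(X_0)$. Put $D:=\{X_0\notin\mathscr C\}$. On the complement of $D$ the same inequality holds for $\psi-tf$. Hence, by (2.3),
$$t\,\mathsf E\big[(f(X_1)-f(X_0))\mathbf 1_{D^c}\big]\le\mathsf E\big[(\psi(X_1)-\psi(X_0))\mathbf 1_{D^c}\big]\le2k\,\Delta G.\tag{2.4}$$

As $\mu_0\le2\nu$, Lemma 2.2 shows that
$$\mathsf P_\pi(D)=\int_{\mathscr X\setminus\mathscr C}\langle\pi,x\rangle\,\mu_0(dx)\le4t.$$
Combining (2.4) with Lemma 2.3, we get
$$\mathsf Ef(X_1)-\mathsf Ef(X_0)\le\frac{2k\,\Delta G}{t}+\sqrt{2t\,\Delta I_\pi}\qquad\text{for all }t>0.\tag{2.5}$$
The infimum of the right-hand side over $t$ is $3(k\,\Delta G\,\Delta I_\pi)^{1/3}$.

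In the general case, choose finite $\sigma$-fields $\mathscr F_0^n\subseteq\mathscr F_1^n$ increasing to $\sigma(X_0)$ and $\sigma(X_0,X_1)$ respectively. The corresponding density vectors converge to $X_0$ and $X_1$ in $L^2$. The Bayes payoff and $I_\pi$ are expectations of continuous functions on the compact set $S$, so they converge. By gluing couplings, the values of $\Gamma$ at the laws of any $Y$ and $Y'$ differ by at most $(\mathsf E|Y-Y'|^2\,\mathsf E|Z|^2)^{1/2}$, so $G$ converges too. This proves (1.2).

Next, $I_\pi=\sum_\theta\pi_\theta\mathsf D(\mathsf P_\theta,\bar{\mathsf P})-\mathsf D(\mathsf P_\pi,\bar{\mathsf P})$. Each divergence here is finite and has a nonnegative increment. Therefore
$$\Delta I_\pi\le\sum\nolimits_\theta\Delta\mathsf D(\mathsf P_\theta,\bar{\mathsf P})=k\,\Delta I,$$
which gives (1.3). Finally, $\Delta G+\Delta I\ge2(\Delta G\,\Delta I)^{1/2}$ and $2/\sqrt{27}>1/3$. □

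*Proof of Corollary 1.1.* Take square roots in (1.3), sum over $i$, and apply the Cauchy–Schwarz inequality. The increments telescope, so
$$\sum_i\delta_i^{3/2}\le\sqrt{27}\,k\,\big(G(\mathbb E)I(\mathbb E)\big)^{1/2}\le9kJ,$$
because $G\le3J$ by Proposition 1.1. The other two bounds follow from (1.2) in the same way. □

We turn to dichotomies. Put $U_i(s):=\mathsf E|W_i-s|$ for $s\in[-1,1]$. The classical reduction of the deficiency to testing problems [17] reads
$$2\delta(\mathbb E_0,\mathbb E_1)=\max_{s\in[-1,1]}\big(U_1(s)-U_0(s)\big).\tag{2.6}$$
Indeed, as a function of $w$, the function (2.1) is convex and piecewise linear, with slopes in $[-\pi_1,\pi_2]$. It is thus an affine function plus $\sum_jc_j|w-s_j|$, with $c_j\ge0$ and $\sum_jc_j\le\frac12$. The testing problem with $\pi_1=(1+s)/2$ gives an affine function plus $\frac12|w-s|$.

**Lemma 2.4.** *Let $0<r\le1$, $\varepsilon_i>0$, and $\sum_i\varepsilon_i^{3/2}\le(r/64)^{3/2}$. There are numbers $s_i\in[-r,r]$ and a martingale $(W_i)$ in $[-r,r]$ with $W_0=0$ such that*
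$$\mathsf E|W_i-s_i|-\mathsf E|W_{i-1}-s_i|\ge2\varepsilon_i\qquad\text{for all }i.$$

*Proof.* Put $h_i:=4\sqrt{r\varepsilon_i}\le r/2$. We construct the martingale inductively, with $\mathsf E(W_i-W_{i-1})^2=h_i^3/(4r)$. The sum of these numbers is at most $r^2/32$. So at every stage $|W_{i-1}|\le r/2$ with probability at least $1/2$.

Averaging over $s$ uniform in $[-r,r]$, we find $s_i$ such that the event
$$\{|W_{i-1}|\le r/2,\ |W_{i-1}-s_i|\le h_i/2\}$$
has probability at least $h_i/(4r)$. Thin this event by an independent coin to probability exactly $h_i/(4r)$. On the thinned event put $W_i=W_{i-1}\pm h_i$ with a fair sign, and elsewhere put $W_i=W_{i-1}$.

On the thinned event, the conditional mean of $|W_i-s_i|$ is $h_i$, while $|W_{i-1}-s_i|\le h_i/2$. The gain is therefore at least $h_i^2/(8r)=2\varepsilon_i$. □

*Proof of Theorem 1.2.* Apply Lemma 2.4 with $r=v/2$. Close the martingale by a variable $Y$ with values $\pm r$, and let $\mathsf R$ be the joint law of the path and $Y$. Put
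$$d\mathsf P=(1-Y)\,d\mathsf R,\qquad d\mathsf Q=(1+Y)\,d\mathsf R.$$
On $\sigma(W_0,\dots,W_i)$ the densities of $\mathsf P$ and $\mathsf Q$ are $1\mp W_i$. By (2.6), this chain of dichotomies has $\delta_i\ge\varepsilon_i$. The probability of $\{Y=r\}$ is $(1-r)/2$ under $\mathsf P$ and $(1+r)/2$ under $\mathsf Q$. The conditional law of the path given $Y$ is the same under both measures.

Now choose $F\in\mathscr F$ with $\mathsf P_{\theta'}(F)-\mathsf P_\theta(F)=v$. Given $\omega$, put $Y=r$ with probability
$$\tfrac12+\tfrac12\mathbf 1_F(\omega)-\tfrac14\big(\mathsf P_\theta(F)+\mathsf P_{\theta'}(F)\big)\in[0,1],$$
and $Y=-r$ otherwise. Then draw the path from its conditional law given $Y$. The resulting laws under $\theta$ and $\theta'$ are $\mathsf P$ and $\mathsf Q$. Enlarging the parameter set from $\{\theta,\theta'\}$ to $\Theta$ cannot decrease the deficiencies. □

For the lower bound in (1.6) we need a decision problem in which the two best actions are nearly tied with probability proportional to $k$.

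**Lemma 2.5.** *Let $\mathbb E_0$ have a finite sample space and $I(\mathbb E_0)\le1/576$. Let $0<h\le1$ and $m:=\frac18\min\{1,kh/576\}$. By adding a three-valued observation one can obtain an experiment $\mathbb E_1$ with*
$$\bar\delta(\mathbb E_0,\mathbb E_1)\ge mh/144,\qquad\Delta I\le mh^2.$$

*Proof.* Put $\ell=\lfloor k/2\rfloor\ge k/3$. By the Gilbert–Varshamov bound, there are $M\ge e^{\ell/8}$ words in $\{0,1\}^\ell$ at mutual Hamming distances greater than $\ell/4$. Append to each word its complement, and a zero if $k$ is odd. We obtain sets $C_1,\dots,C_M\subset\Theta$ such that
$$|C_a\setminus C_b|\ge k/12\quad(a\ne b),\qquad M\ge2,\qquad\beta:=\log M\ge k/24.$$

Put $\eta=h/24$ and $w_a=-\beta^{-1}\log T_a$, where the $T_a$ are independent standard exponential variables. We claim that, for every $y\in[0,1]^M$, the two largest of the numbers $y_a+w_a$ differ by at most $\eta$ with probability at least $2m$.

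Indeed, $y_a+w_a=-\beta^{-1}\log\tau_a$, where the $\tau_a$ are independent exponential variables with rates $\lambda_a=e^{\beta y_a}\in[1,M]$. Let $\Lambda=\sum_a\lambda_a$. Given that $\tau_a$ is the smallest, this minimum and the gap to the second smallest are independent exponential variables with rates $\Lambda$ and $\Lambda-\lambda_a$. Moreover,
$$\frac{\Lambda-\lambda_a}{\Lambda}\ge\frac{M-1}{2M-1}\ge\frac13.$$
The event in question occurs if the gap is at most $\beta\eta$ times the minimum. This has probability at least
$$\frac{\beta\eta}{3+\beta\eta}\ge\tfrac14\min\{1,\beta\eta\}\ge2m,$$
as claimed.

Let $\rho$ be the posterior in $\mathbb E_0$ under the uniform prior $\pi$. By the inequalities of Pinsker and Markov, $\frac12\|\rho-\pi\|\le1/24$ with $\bar{\mathsf P}$-probability at least $1/2$. By Fubini's theorem we can fix $w$ so that the following event $D$ has $\bar{\mathsf P}(D)\ge m$: we have $\frac12\|\rho-\pi\|\le1/24$, and the two largest of the numbers $\rho(C_a)+w_a$ differ by at most $\eta$.

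Shift $w$ so that $\max_aw_a=2$. Take as actions the indices $a$ with $w_a\ge0$, with payoffs
$$u(\theta,a):=\tfrac13\big(\mathbf 1_{C_a}(\theta)+w_a\big)\in[0,1].$$
On $D$ the two leading indices are among these actions. Denote them by $a$ and $b$, where $a$ is a Bayes action, and put $e_\theta=u(\theta,a)-u(\theta,b)$. Then
$$0\le\sum\nolimits_\theta\rho_\theta e_\theta\le h/72,\qquad\sum\nolimits_\theta\rho_\theta|e_\theta|\ge1/36.$$
The second inequality holds because $C_a\setminus C_b$ and $C_b\setminus C_a$ each have posterior probability at least $1/24$, and $e$ takes on these sets constant values that differ by $2/3$.

On $D$, with conditional probability $m/\bar{\mathsf P}(D)$ for every $\theta$, observe a sign $\xi=\pm1$ whose mean under $\theta$ is $h\operatorname{sign}e_\theta$. In all other cases put $\xi=0$. Switch to the action $b$ when $\xi=-1$, and otherwise keep the old Bayes action. Given the old observation and $\xi\ne0$, the expected payoff increases by
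$$-\tfrac12\sum\nolimits_\theta\rho_\theta e_\theta+\tfrac h2\sum\nolimits_\theta\rho_\theta|e_\theta|\ge h/144.$$
Since $\bar{\mathsf P}(\xi\ne0)=m$, the first assertion follows.

For every $\theta$, the Kullback–Leibler divergence of the law of the sign from that of a fair sign is at most $h^2$. The event $\{\xi\ne0\}$ is conditionally independent of $\theta$ given the old observation. Hence $\Delta I\le mh^2$. □

*Proof of Theorem 1.3.* The upper bounds follow from (1.4) and from the inequality $\bar\delta^2\le\Delta I/2$, which is Lemma 2.3 with $D=\Omega$.

For the lower bound in (1.5), use Lemma 2.4 with $r=1/3$ and $n=\lfloor(192\varepsilon)^{-3/2}\rfloor$ numbers $\varepsilon_i=\varepsilon$. Let $\mathsf P$ and $\mathsf Q$ be the laws of the path constructed from this martingale as in the proof of Theorem 1.2. Then $d\mathsf Q/d\mathsf P\le2$.

Take $k-1$ independent paths. Under $\theta=j<k$, let the $j$th path have the law $\mathsf Q$ and the others the law $\mathsf P$. Under $\theta=k$, let all paths have the law $\mathsf P$. Reveal the paths one after another, step by step. For the pair of parameter values $\{j,k\}$, the paths preceding the $j$th are ancillary and independent of it. So every step has deficiency at least $\varepsilon$. Also
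$$I\le k^{-1}\sum\nolimits_\theta\mathsf D(\mathsf P_\theta,\mathsf P_k)\le\log2.$$
Thus $N_k^*(\varepsilon)\ge(k-1)n$.

For the lower bound in (1.6), let $\varepsilon\le\varepsilon_0:=576^{-2}$ and
$$h:=\max\big\{1152\,\varepsilon,\ (576\cdot1152\,\varepsilon/k)^{1/2}\big\}\le1.$$
Then $mh/144=\varepsilon$ in Lemma 2.5. Start from the trivial experiment and apply the lemma repeatedly. Each step increases $I$ by at most $mh^2=144\varepsilon h\le1/8$. We can therefore make at least $(576\cdot144\,\varepsilon h)^{-1}$ steps, and finish with $I\le1/576+1/8<\log2$. Finally, $(\varepsilon h)^{-1}\asymp\min\{\varepsilon^{-2},\sqrt k\,\varepsilon^{-3/2}\}$. □

*Proof of Theorem 1.4.* The functions $U_0\le U_1$ are convex and equal to $1$ at $\pm1$. If $F$ is the distribution function of $W$, then $U'=2F-1$ almost everywhere, and $B=2\int F(1-F)\,ds$. Hence
$$A=\int_{-1}^1U\,ds-1,\qquad B=\frac12\int_{-1}^1\big(1-(U')^2\big)\,ds.$$
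In particular, $A,B\in[0,1]$. For convex Lipschitz functions $U\le\tilde U$ with the same values at $\pm1$, integration by parts gives
$$\int\big((U')^2-(\tilde U')^2\big)\,ds=\int(\tilde U-U)\,d(U'+\tilde U')\ge0.\tag{2.7}$$
So both $A$ and $B$ are monotone.

Suppose that $\eta:=2\delta>0$, and let $s\in(-1,1)$ attain the maximum in (2.6). Let $L$ be a supporting line of $U_1$ at $s$. Then $\tilde U:=\max\{U_0,L\}$ lies between $U_0$ and $U_1$. The concave function $g:=L-U_0$ is positive on an interval $\mathscr I$ of some length $l$, vanishes at its ends, and equals $\eta$ at $s$. Therefore
$$\Delta A\ge\int_{\mathscr I}g\,ds\ge l\eta/2.$$
Apply (2.7) to $\tilde U\le U_1$, and use that $L'$ is constant and $\int_{\mathscr I}g'\,ds=0$. This gives
$$\Delta B\ge\frac12\int_{\mathscr I}\big((L'-g')^2-(L')^2\big)\,ds=\frac12\int_{\mathscr I}(g')^2\,ds\ge\frac{(2\eta)^2}{2l}.$$
The product of the two bounds is (1.7). The bound for chains follows by the Cauchy–Schwarz inequality.

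For equality, let $W_0$ take the values $\pm1$ with probability $(1-m)/2$ each, and the value $0$ with probability $m$. Split the atom at $0$ equally between $\pm r$, where $0<m,r\le1$. Then
$$2\delta=mr,\qquad\Delta A=mr^2,\qquad\Delta B=m^2r.$$
The case $m=r=1$ gives equality in the bound for chains as well. □

*Proof of Corollary 1.2.* By Auerbach's lemma, the approximating space has a basis of $d$ elements of norm $1$ whose coordinate functionals have norm $1$. Split these elements into positive and negative parts and normalize. We obtain probability measures $\mathsf Q_1,\dots,\mathsf Q_{2d}$ and coefficients $|b_j(\theta)|\le2$ such that
$$\Big\|\mathsf P_\theta-\sum\nolimits_jb_j(\theta)\mathsf Q_j\Big\|\le\varepsilon/4\qquad\text{for all }\theta.$$

Given $(\pi,u)$, put $v(j,a):=\sum_\theta\pi_\theta b_j(\theta)u(\theta,a)$. The expected payoff of any decision rule $\alpha$ differs by at most $\varepsilon/4$ from $\sum_j\int v(j,\alpha)\,d\mathsf Q_j$. For fixed $j$, the function $v(j,\cdot)$ ranges in an interval of length $2$. So this sum equals a constant plus $4d$ times the expected value of a $[0,1]$-valued payoff in the experiment $\mathbb E'=(\mathsf Q_j)_{j\le2d}$ with the uniform prior.

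Hence, for the chains in $\mathbb E$ and $\mathbb E'$ given by the same $\sigma$-fields,
$$\delta_i\le\varepsilon/2+4d\,\bar\delta(\mathbb E'_{i-1},\mathbb E'_i).$$
If $\delta_i\ge\varepsilon$ for $i\le n$, then (1.4) gives $n(\varepsilon/8d)^{3/2}\le9\sqrt{2d}\log(2d)$. This is the first assertion.

For an exponential family, $d\mathsf P_\theta=e^{\langle\theta,T\rangle-\kappa(\theta)}d\mu$, with $\kappa$ bounded on $\Theta$. Cover $\Theta$ by finitely many cubes whose concentric doubles lie in the natural domain. For such a cube with center $\theta_0$ and half-side $r$, the function $e^{\langle\theta_0,T\rangle+2r\|T\|_1}$ is $\mu$-integrable. On this cube, the Taylor polynomial of degree $n$ of $e^{\langle\theta-\theta_0,T\rangle}$ has error at most $2^{-n}e^{2r\|T\|_1}$.

It follows that $d(\eta)=O(\log^q(1/\eta))$, which gives the upper bound. The lower bound follows from Theorem 1.2. □

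## REFERENCES

1. S. Aaronson, "The Complexity of Agreement", in *Proc. 37th ACM Symp. on Theory of Computing* (2005), pp. 634–643.
2. F. Aurenhammer, F. Hoffmann, and B. Aronov, "Minkowski-Type Theorems and Least-Squares Clustering", Algorithmica **20**, 61–76 (1998).
3. B. Axelrod, S. Garg, Y. Han, V. Sharan, and G. Valiant, "On the Statistical Complexity of Sample Amplification", arXiv:2201.04315.
4. D. Blackwell, "Equivalent Comparisons of Experiments", Ann. Math. Statist. **24**, 265–272 (1953).
5. Y. Brenier, "Polar Factorization and Monotone Rearrangement of Vector-Valued Functions", Comm. Pure Appl. Math. **44**, 375–417 (1991).
6. L. A. Caffarelli and X. Cabré, *Fully Nonlinear Elliptic Equations* (Amer. Math. Soc., Providence, 1995).
7. I. Ekeland, A. Galichon, and M. Henry, "Comonotonic Measures of Multivariate Risks", Math. Finance **22**, 109–132 (2012).
8. A. A. Gushchin, "The Minimum Increment of f-Divergences Given Total Variation Distances", Math. Methods Statist. **25**, 304–312 (2016).
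9. L. Le Cam, "Sufficiency and Approximate Sufficiency", Ann. Math. Statist. **35**, 1419–1455 (1964).
10. L. Le Cam, "On the Information Contained in Additional Observations", Ann. Statist. **2**, 630–649 (1974).
11. F. Liese, "ϕ-Divergences, Sufficiency, Bayes Sufficiency, and Deficiency", Kybernetika **48**, 690–713 (2012).
12. E. Mammen, "The Statistical Information Contained in Additional Observations", Ann. Statist. **14**, 665–678 (1986).
13. J.-F. Mertens and S. Zamir, "The Maximal Variation of a Bounded Martingale", Israel J. Math. **27**, 252–276 (1977).
14. F. Nazarov, "On the Maximal Perimeter of a Convex Set in $\mathbb R^n$ with Respect to a Gaussian Measure", in *Lecture Notes in Math.* (Springer, Berlin, 2003), Vol. 1807, pp. 169–187.
15. A. Neyman, "The Maximal Variation of Martingales of Probabilities and Repeated Games with Incomplete Information", arXiv:1208.3164.
16. M. Paterson, Y. Peres, M. Thorup, P. Winkler, and U. Zwick, "Maximum Overhang", Amer. Math. Monthly **116**, 763–787 (2009); arXiv:0707.0093.
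17. E. Torgersen, *Comparison of Statistical Experiments* (Cambridge Univ. Press, Cambridge, 1991).
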